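# Fare competition in a ride-sourcing market with partial platform-integration

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A third-party integrator lets a passenger tick several ride-sourcing platforms and sends her the nearest idle vehicle among them, whatever its fare. We ask what a fare cut does in such a market, and whether any platform wants to make one. We use the model of Zhou et al. (2020), with identical values of time, fixed fleets and no commission, but allow passengers to tick any subset of platforms. The platforms then sort into fare tiers, and the equilibrium reduces to one scalar equation. Under the square-root pick-up law, a no-ties condition and an explicit bound on utilization, the effect of a small fare cut alternates in sign from tier to tier. In particular, a cut in the second most expensive tier makes every passenger worse off. We then study the fare game, assuming either a demand shock with bounded density or an explicit uniqueness condition, with passengers settling on their lowest-cost equilibrium. If willingness to pay is bounded and fares are unregulated, expected ridership in every Nash or correlated equilibrium is at most a constant times the Herfindahl index of the fleets. This order is attained. A fragmented market therefore collapses behind an integrator, whereas under a fare cap the fares paid converge to the cap.

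## 1. Introduction

Map applications in China now offer the services of many ride-sourcing companies on one screen. The passenger sees the fares, ticks the platforms she is willing to use, and pays the fare of the platform whose vehicle is dispatched. Pooling the idle vehicles shortens pick-up times, and each platform keeps control of its fare.

Zhou et al. (2020) model this arrangement and conclude that it combines the matching efficiency of a merger with the price discipline of competition. In their numerical study, the integrated market approaches the social optimum as the number of platforms grows. Their theory has two restrictions. All passengers tick all platforms, and *partial platform-integration* is left for future work. Also, the Nash equilibrium is computed by letting each platform optimize its number of rides at a common fare.

What happens when one platform changes its own fare? The dispatch rule gives it no reward for being cheap, since only distance counts. Any discipline must come from passengers unticking expensive platforms. To our knowledge, the strength of this discipline has not been examined. We obtain three results.

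First, we solve the passenger equilibrium for arbitrary fares. Of the $2^I-1$ subsets of $I$ platforms, only a nested chain is used. The chain divides the platforms into fare tiers.

Second, fare cuts obey a *parity law*. Assume the square-root pick-up law, no ties with unused subsets, and utilization below an explicit bound. A small cut in the most expensive active tier helps all passengers. A small cut in the next tier hurts all of them, one in the third helps, and so on.

Third, unticking does not sustain competition. Assume bounded willingness to pay, and either demand uncertainty or a uniqueness condition. Then ridership in every equilibrium of the unregulated fare game is at most a constant times the Herfindahl index. With $I$ equal platforms it is $O(1/I)$, and this rate is attained. Under the uniqueness condition and deterministic demand, a cap at the socially optimal fare restores convergence to the social optimum.

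Section 2 discusses earlier work. Section 3 sets up the market and solves the passenger equilibrium. Section 4 analyzes fare cuts and the fare game, Section 5 gives numerical examples, and Section 6 concludes. The proofs are in the appendices.

## 2. Literature review

The closest work is Zhou et al. (2020, 2022), whose dispatch rule and vehicle conservation equations we adopt. Zhou et al. (2024) study an integrator with two platforms and Hotelling passengers. Séjourné et al. (2018) quantify the cost of fragmentation, and Rosaia (2024) estimates the gains from consolidating competing networks. The square-root pick-up law appears in Arnott (1996). The wild goose chase (WGC) regime, in which long pick-ups reduce throughput, is due to Castillo et al. (2017).

Choosing which platforms to tick resembles the common-lines problem of Chriqui and Robillard (1975), in which passengers accept all bus lines below a travel-time threshold. Cominetti and Correa (2001) characterize its congested equilibria and find a Braess-like paradox. Our threshold structure is the counterpart of theirs, and our construction is the familiar progressive filling for max-min allocations (see Fujishige, 1980). The harmful fare cut is in the spirit of the Downs–Thomson paradox (Downs, 1962; Thomson, 1977). We know of no earlier alternation of signs across tiers.

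Sellers of a compulsory bundle are complements and price above a monopolist (Cournot, 1838). Lerner and Tirole (2004) study patent pricing when buyers can drop components of the bundle. Diamond (1971) shows that a small search cost lets prices ratchet upwards, and Cairns and Liston-Heyes (1996) apply this idea to cruising taxis. Our third result combines the Cournot and Diamond mechanisms in a market where all fares are visible and unticking is free. Its proof sums weighted deviations, a standard method for correlated equilibria (Nau and McCardle, 1990). The new ingredient is a bound on a platform's influence that holds uniformly over the number of tiers.

## 3. Market equilibrium and fare game

### 3.1. Market with partial platform-integration

Platform $i=1,\dots,I$ has a fleet $N_i>0$, a fare $F_i\ge0$ and $v_i>0$ idle vehicles. Write $N=\sum_iN_i$, $\omega_i=N_i/N$ and $v(S)=\sum_{i\in S}v_i$. The trip time is $T>0$, and the pick-up time from a pool of $V$ idle vehicles is $W(V)$. Passengers share one value of time, which we normalize to one. The integrator charges no commission.

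A passenger who ticks a nonempty set $S$ is served by platform $i\in S$ with probability $v_i/v(S)$. Her generalized cost is

$$C_S=\frac{\sum_{i\in S}v_iF_i}{v(S)}+T+W(v(S)).\tag{1}$$

Ticking a single platform is the same as booking it directly. Let $q_S\ge0$ be the flow of passengers who tick $S$, and let $Q=\sum_Sq_S$. A *passenger equilibrium* is a triple $(C,v,q)$ with

$$N_i=v_i+\sum_{S\ni i}q_S\frac{v_i}{v(S)}\big(T+W(v(S))\big),\quad\forall i,\tag{2}$$

$$C_S\ge C,\qquad q_S(C_S-C)=0,\quad\forall S,\tag{3}$$

$$C=B(Q)+\xi.\tag{4}$$

Here $B$ is the inverse demand function and $\xi$ is a demand shock. Platform $i$ serves $d_i=\sum_{S\ni i}q_Sv_i/v(S)$ rides.

**Assumption 1.** *$W$ is positive and three times continuously differentiable on $(0,\infty)$, with $W(0+)=\infty$. The function $G(V)=VW(V)$ satisfies $G(0+)=0$ and $G''<0$.*

**Assumption 2.** *$B$ is continuously differentiable on $[0,N/T]$ with $B'<0$. The shock $\xi$ is bounded, and may be constant.*

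Assumption 1 covers $W(V)=AV^{-\kappa}$ for $0<\kappa<1$. It implies $W>G'>0$ and $W'<0$. We set $G(0)=0$ and write $g[u,w]=(g(w)-g(u))/(w-u)$ for any function $g$.

**Theorem 1.** *With Assumption 1, for every fare vector $F$ and every real $C$, Eqs (2)–(3) have a unique solution $(v,q)$, which is continuous in $(C,F)$. The sets in use form a chain $S_1\subsetneq\dots\subsetneq S_m$, with $m=0$ if nobody travels.*

*Call $S_k\setminus S_{k-1}$ tier $k$, where $S_0=\emptyset$. Let $M_k$ be its fleet, $f_k$ its fleet-weighted average fare, and $V_k=v(S_k)$. Then*

$$S_k=\{i:F_i<C-T-G'(V_k)\},\tag{5}$$

$$G[V_{k-1},V_k]=C-T-f_k.\tag{6}$$

*Every platform in tier $k$ has $N_i/v_i=r_k:=M_k/(V_k-V_{k-1})$, and platforms outside $S_m$ are fully idle. Moreover, $r_1>\dots>r_m>r_{m+1}:=1$ and*

$$q_{S_k}=(r_k-r_{k+1})\frac{V_k}{T+W(V_k)}.\tag{7}$$

The proof is in **Appendix A**.

Let $\mathcal Q(C,F)$ be the total flow in this solution. Summing (2) shows that $\mathcal Q\le N/T$. Passenger equilibria are exactly the roots of

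$$\Psi(C,F):=C-B(\mathcal Q(C,F))=\xi.\tag{8}$$

By continuity a root exists, and all roots lie between $\underline C=B(N/T)+\inf\xi$ and $\bar C=B(0)+\sup\xi$. We assume $\bar C>T$, since otherwise nobody ever travels. If there are several roots, passengers are assumed throughout to settle on the smallest, $C^*(F,\xi)$, which they all prefer.

### 3.2. Fare game

Platforms simultaneously post fares in $[0,\hat F]$, where $\hat F>0$ is a cap. The shock is then drawn independently. Fleet costs are fixed, so platform $i$ maximizes

$$\Pi_i(F)=F_iD_i(F),\qquad D_i(F)=\mathbb E_\xi\, d_i.$$

By (5), a fare of $\bar C$ or more never attracts a ride. We therefore call the market *unregulated* when $\hat F=\bar C$.

A *correlated equilibrium* is a distribution of fare vectors under which no platform gains by changing its fare after seeing its own draw. Pure and mixed Nash equilibria are special cases.

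**Assumption 3.** *At least one of the following holds:*

*(a) $\xi$ has a bounded density;*

*(b) $W(V)=A/\sqrt V$ and $N\max|B'|<T^2$.*

Case (a) allows arbitrarily small demand uncertainty and puts no further restriction on the parameters. Case (b) allows deterministic demand, and Appendix D shows that it makes the passenger equilibrium unique.

Below, $K$ denotes constants that may depend on $W,B,T,N,\hat F$ and the law of $\xi$. They never depend on the number of platforms or on how the fleet is divided.

## 4. Evaluating fare competition under platform-integration

### 4.1. Impacts of a fare cut

Let $W(V)=A/\sqrt V$ and $s_k=\sqrt{V_k}$. Eq (6) becomes

$$s_{k-1}+s_k=\frac{A}{C-T-f_k}.\tag{9}$$

At fixed $C$, a change in one $s_j$ thus passes through all the more expensive tiers with alternating sign and undiminished size. The next theorem shows that this alternation reaches the passengers.

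**Theorem 2.** *With $W(V)=A/\sqrt V$ and Assumption 2, fix $F$ and $\xi$. Suppose the equilibrium has $m\ge1$ tiers and every set with $C_S=C$ is in use. Put $r^*=3+2T/W(V_m)$. Let a platform in tier $j$ make a sufficiently small fare cut.*

*(a) If $m-j$ is even and $r_j<r^*$, the generalized cost strictly falls and ridership strictly rises.*

*(b) If $m-j$ is odd and $r_{j+1}<r^*$, the generalized cost strictly rises and ridership strictly falls.*

**Corollary 1.** *With $W(V)=A/\sqrt V$ and Assumption 2, let $I=2$. Suppose some passengers book one platform directly, others tick both, and the market is outside the WGC regime, i.e., $1+QW'(v_1+v_2)>0$. Then a small fare cut by the cheaper platform raises the generalized cost of every passenger.*

Both proofs are in **Appendix B**.

For one tier, $r_1<r^*$ is exactly the usual condition for being outside the WGC regime. If the pooled pick-up time is one eighth of the trip time, the utilization conditions hold whenever every platform keeps more than $1/19$ of its fleet idle.

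Corollary 1 has a simple explanation. A deeper discount draws direct bookings, which drain the cheap platform's idle vehicles until longer pick-ups cancel the saving. Passengers who tick both platforms then have a smaller chance of getting the discount. Roughly, the discount grows like $v_1^{-1/2}$ while that chance shrinks like $v_1$, so their expected fare rises. Both groups bear the same cost in equilibrium, so both lose.

### 4.2. Impacts of market fragmentation on equilibrium fares

We return to general $W$. Fix $V_*\in(0,N)$ with $W(V_*)\ge\bar C$, and define

$$\delta=\min_{V_*\le V\le N}\big(-VW'(V)\big)>0,$$

$$F_*=\min\Big\{\frac1{V_*}\sum_iu_iF_i:\ 0\le u_i\le N_i,\ \sum_iu_i=V_*\Big\}.\tag{10}$$

Thus $F_*=F_*(F)$ is the average fare of the $V_*$ cheapest vehicles. Under the square-root law, $\delta=W(N)/2$. Let $\mathcal D(p)$ be the expected ridership of a single platform that owns all $N$ vehicles and charges $p$.

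**Lemma 1.** *With Assumptions 1 and 2, consider the solution of Theorem 1 at any $C\le\bar C$.*

*(a) If $m\ge1$, then $M_1>V_1>V_*$, every set in use has expected fare at least $F_*$, and every platform with $F_i<F_*+\delta$ is in tier 1.*

*(b) If all fares are below $F_*+\delta$, total flow equals that of a single platform with fleet $N$ and fare $\sum_i\omega_iF_i$. Platform $i$ serves the share $\omega_i$.*

**Corollary 2.** *With Assumptions 1 and 2 and $I\ge2$, suppose a common fare $p\in(0,\hat F)$ is a Nash equilibrium with positive ridership. Then $z\mathcal D(z)<p\mathcal D(p)$ for all $z$ slightly above $p$. Hence, if industry revenue increases up to the monopoly fare, $p$ is at least the monopoly fare.*

Both proofs are in **Appendix C**.

Lemma 1 says that a platform can charge almost $\delta$ above $F_*$ without being unticked by anyone. Its fare could still cost it rides indirectly, through an undamped effect on every other tier. The next lemma bounds that loss.

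**Lemma 2.** *With Assumptions 1–3, each $D_i$ is continuous in $F$. Suppose platform $i$ raises its fare by $\Delta\ge0$, where $F_i+\Delta<F_*(F)+\delta$. Then the expected absolute changes in $C$ and $Q$ are at most $KN_i\Delta$, and $D_i$ changes by at most $KN_i^2\Delta$.*

The proof is in **Appendix D**.

Let $\mathcal H=\sum_i\omega_i^2$ be the Herfindahl index of the fleets.

**Theorem 3.** *With Assumptions 1–3, the fare game has a mixed Nash equilibrium. Every correlated equilibrium satisfies*

$$\mathbb E\sum_i(\hat F-F_i)\,d_i\le K\mathcal H.\tag{11}$$

*In the unregulated market, every correlated equilibrium satisfies*

$$\mathbb E\,Q\le K\mathcal H.\tag{12}$$

The proof is in **Appendix E**. It also gives both bounds for the two settings of Zhou et al. (2020) at zero commission: passengers must tick everything, or they choose between ticking everything and booking directly.

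In a Cournot market, the Herfindahl index measures the mark-up, so a small index benefits consumers. Behind a nearest-vehicle integrator, the same index bounds the volume of trade. Our constant $K$ is large, so Theorem 3 concerns the order of magnitude. That order cannot be improved.

**Theorem 4.** *With Assumptions 1 and 2, let the market be unregulated, $\xi=0$, $B$ twice continuously differentiable, and $N_i=N/I$. Suppose $p_0:=B(0)-T-W(N)>0$. For all large $I$, there is a symmetric pure Nash equilibrium with*

$$Q=\frac{\gamma p_0}{I}\,(1+o(1)),\qquad \frac1\gamma=|B'(0)|+|W'(N)|\,(T+W(N)).$$

The proof is in **Appendix F**. Theorems 3 and 4 apply together, for example, under the square-root law with a sufficiently flat linear $B$.

### 4.3. Impacts of a fare cap

Let $SW(F)$ be expected social welfare before the fixed fleet cost:

$$SW(F)=\mathbb E_\xi\Big[\int_0^Q(B(x)+\xi)\,dx-\sum_Sq_S\big(T+W(v(S))\big)\Big].$$

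**Corollary 3.** *With Assumptions 1–3, suppose $\hat F+T+W(N)<B(0)+\xi$ with positive probability. Every correlated equilibrium satisfies*

$$\big|\mathbb E\,SW(F)-SW(\hat F,\dots,\hat F)\big|\le K\mathcal H.$$

The proof is in **Appendix G**.

In a fragmented market, the cap therefore sets the price. Suppose that $\xi=0$, Assumption 3(b) holds, and the integrated social optimum of Zhou et al. (2020) has positive ridership. Set $\hat F$ to the common fare that supports this optimum. The passenger equilibrium is unique, so $SW(\hat F,\dots,\hat F)$ is the optimal welfare. Every equilibrium of the fare game is then within $O(\mathcal H)$ of it.

## 5. Numerical studies

### 5.1. Experimental settings

We illustrate the parity law with the parameters of Zhou et al. (2020). Demand is $10^5e^{-0.013C}$ trips/h, with $C$ in HKD. The value of time is 120 HKD/h, $T=0.4$ h, and $W(V)=5/\sqrt V$ h. Replacing $B$ by a tangent line near $Q=0$ gives Assumption 2 and leaves the equilibria below unchanged. No proof relies on these examples.

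### 5.2. Impacts of a discount in a duopoly

Two platforms have 10,000 vehicles each, and platform 2 charges 60 HKD.

**Table 1.** Passenger equilibria as platform 1 lowers its fare (rounded).

| $F_1$ (HKD) | $v_1$ | $v_2$ | Share booking directly | $C$ (HKD) | $Q$ (trips/h) |
|---|---|---|---|---|---|
| 60.00 | 4,886 | 4,886 | 0% | 114.07 | 22,698 |
| 54.88 | 4,710 | 4,710 | 0% | 111.62 | 23,432 |
| 49.55 | 1,600 | 6,850 | 63% | 112.55 | 23,151 |
| 35.86 | 400 | 6,385 | 63% | 113.86 | 22,759 |
| 7.54 | 100 | 4,736 | 49% | 115.54 | 22,267 |

The discount helps until direct bookings begin, at about 54.88 HKD. Each further cut in the table hurts. In the last row, half of the fleet offers an 87% discount, yet passengers are worse off than with no discount at all.

### 5.3. Impacts of the rank of a tier

Three platforms have 6,000 vehicles each. The idle fleets $(1600,2000,2800)$ form a three-tier equilibrium at fares that round to $(45.24,54.24,55.95)$ HKD, with $C=108.24$ HKD. Differentiating (8) gives

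$$\Big(\frac{\partial C}{\partial F_1},\frac{\partial C}{\partial F_2},\frac{\partial C}{\partial F_3}\Big)\approx(0.12,\,-1.00,\,1.82).$$

At the margin, a cut by the middle platform raises every passenger's cost by about the amount of the cut.

## 6. Conclusions

Letting passengers choose which platforms to call does not preserve fare competition under nearest-vehicle dispatch. Under the conditions of Theorem 2, whether a discount helps passengers depends on the parity of the discounter's tier. Under those of Theorem 3, unregulated ridership vanishes with the Herfindahl index, and under a cap the fares paid rise to the cap.

These results assume identical values of time, fixed fleets and an integrator that ignores fares. Where integrated markets show strong price competition, the results suggest looking for its source in departures from these assumptions. Three extensions remain open: (1) passengers with values of time near zero; (2) dispatch rules that weigh fares against distance; and (3) sharp constants for a small number of platforms.

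## Appendix A. Proof of Theorem 1

Put $x_i=C-T-F_i$ and $\Lambda(u)=\sum_iu_ix_i-G(\sum_iu_i)$ for $u\ge0$. The function $\Lambda$ is convex, and strictly convex in each coordinate. Let $v^S$ agree with $v$ on $S$ and vanish elsewhere. Then $C_S\ge C$ is equivalent to $\Lambda(v^S)\le0$. Call $v>0$ *feasible* if this holds for all $S$, and call a nonempty $S$ *tight* if equality holds.

**Structure.** Let $v$ be feasible, $S$ tight and $V=v(S)$. Deleting $i\in S$ or adding $j\notin S$ gives

$$v_ix_i\ge G(V)-G(V-v_i)>v_iG'(V),$$

$$v_jx_j\le G(V+v_j)-G(V)<v_jG'(V).$$

Hence $S=\{i:x_i>G'(V)\}$, so tight sets are nested. Sets in use are tight, which proves (5).

Dividing (2) by $v_i$ gives, for $i$ in tier $k$,

$$\frac{N_i}{v_i}=1+\sum_{l\ge k}q_{S_l}\frac{T+W(V_l)}{V_l},$$

and $N_i/v_i=1$ outside $S_m$. This proves (7) and the claims about $r_k$. Subtracting $\Lambda(v^{S_{k-1}})=0$ from $\Lambda(v^{S_k})=0$ gives (6).

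**Existence.** Start from $v_i=\rho N_i$. For small $\rho>0$, all nonempty sets are slack because $W(0+)=\infty$. Raise $\rho$ until it reaches 1 or some set becomes tight. If $\rho<1$, freeze the members of the largest tight set, and continue raising $\rho$ for the other platforms only.

Tight sets are nested, so just after a freeze every set containing an unfrozen platform is slack. Thus $\rho$ strictly increases before the next such set becomes tight. Repeat until $\rho=1$ or all platforms are frozen.

The result is a feasible $v$ with tight sets $S_1\subsetneq\dots\subsetneq S_m$, frozen at $\rho_1<\dots<\rho_m<1$. With $r_k=1/\rho_k$, the flows (7) satisfy (2) and (3).

**Uniqueness.** Suppose two solutions have $v\ne v'$. Write $\rho_i=v_i/N_i$ and $\rho_i'=v_i'/N_i$. Among the indices where these differ, choose $i$ minimizing $\min(\rho_i,\rho_i')$, and assume $\rho_i<\rho_i'$.

Since $\rho_i<1$, platform $i$ is in some tier $k$ of $v$. Every $j\in S_k$ has $\rho_j\le\rho_i$, so the choice of $i$ gives $\rho_j'\ge\rho_j$. Thus $u=v^{S_k}$ lies in the box $\prod_j[0,v_j']$, with $\Lambda(u)=0$ and $0<u_i<v_i'$.

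But $\Lambda\le0$ at the vertices of the box, and hence on the whole box. This contradicts strict convexity in coordinate $i$. So $v$ is unique, and it determines the tiers and the flows (7).

**Continuity.** On a bounded set of $(C,F)$, the value $W(V_1)=C-T-f_1$ is bounded, so $V_1$ is bounded away from zero. So is each $v_i$, because $v_i/N_i\ge V_1/N$ when $m\ge1$ and $v_i=N_i$ when $m=0$. Also $q_S\le N/T$. The solutions therefore lie in a compact set on which (2)–(3) are closed conditions. Uniqueness gives continuity. ∎

**Two formulas.** Put $\ell(V)=1/(T+W(V))$ and $h(V)=V\ell(V)$, with $\ell(0)=h(0)=0$. Define the continuous function

$$R(C,F)=\Big(\min_j\frac{v_j}{N_j}\Big)\sum_S\frac{q_S}{v(S)}.$$

We have $d_i=N_iR$ if $i$ is in tier 1 or if $m=0$. For $m\ge1$, summation by parts in (7) gives

$$\mathcal Q=\sum_kM_k\,h[V_{k-1},V_k]-h(V_m),\qquad R=\frac{V_1}{M_1}\Big(\sum_kM_k\,\ell[V_{k-1},V_k]-\ell(V_m)\Big).\tag{13}$$

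## Appendix B. Proofs of Theorem 2 and Corollary 1

Put $a=A/T$ and $\tau_k=a/(s_k+a)$. Then

$$Th(s^2)=J(s):=\frac{s^3}{s+a}=s^2-as+a^2-\frac{a^3}{s+a}.$$

Substituting in (13) gives

$$T\mathcal Q=\sum_k\Phi_k-J(s_m),\qquad\Phi_k=M_k\Big[1-\frac{a}{s_{k-1}+s_k}(1-\tau_{k-1}\tau_k)\Big].\tag{14}$$

Since $r^*=3+2s_m/a$,

$$J'(s_m)=\frac{s_m^2(2s_m+3a)}{(s_m+a)^2}=r^*a(1-\tau_m)^2.\tag{15}$$

The flows in use are positive and all other sets are slack. By continuity, the chain is constant near $(C^*,F)$, so (9) and (14) make $\mathcal Q$ smooth there.

Hold $C$ fixed and raise the fare $F_i$ of a platform in tier $j$. By (9), $s_j$ has a positive derivative, so we may use it as the parameter. With dots for derivatives, $\dot s_k=0$ for $k<j$ and $\dot s_k=(-1)^{k-j}$ for $k\ge j$.

For tier $j$, write $b=s_{j-1}$ and $c=s_j$. Differentiating and then substituting $M_j=r_j(c^2-b^2)$ gives

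$$\dot\Phi_j=r_j\,\frac{ac\,(c-b)}{(b+a)(c+a)}\Big(\frac b{b+c}+\frac a{c+a}\Big).$$

Moreover,

$$(c-b)\Big(\frac b{b+c}+\frac a{c+a}\Big)\le b+\frac{a(c-b)}{c+a}=\frac{c(b+a)}{c+a}.$$

Hence $0\le\dot\Phi_j\le r_ja(1-\tau_j)^2$.

For $k>j$, the sum $s_{k-1}+s_k$ is constant, and $(s_{k-1}+a)(s_k+a)$ has derivative $\pm(s_k-s_{k-1})$. It follows that $|\dot\Phi_k|=r_ka(\tau_{k-1}-\tau_k)^2$. As $\tau_k$ decreases in $k$,

$$\sum_{k>j}|\dot\Phi_k|\le r_{j+1}a(\tau_j-\tau_m)^2.$$

In case (a), these bounds and (15) give

$$T\dot{\mathcal Q}\le r_ja\big[(1-\tau_j)^2+(\tau_j-\tau_m)^2\big]-J'(s_m)\le(r_j-r^*)\,a(1-\tau_m)^2<0.$$

In case (b), they give

$$T\dot{\mathcal Q}\ge J'(s_m)-r_{j+1}a(\tau_j-\tau_m)^2\ge(r^*-r_{j+1})\,a(1-\tau_m)^2>0.$$

Since $B'<0$, the derivative $\partial\Psi/\partial F_i$ has the sign of $\dot{\mathcal Q}$ in a neighborhood of $(C^*,F)$. Let $F'$ be the fares after a small cut.

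In case (a), $\Psi(C^*,F')>\xi$, so (8) has a root below $C^*$.

In case (b), note that $\Psi(C,F)<\xi$ for $C<C^*$. For a small fixed $\epsilon>0$, we have $\Psi(C,F')<\Psi(C,F)\le\xi$ on $[C^*-\epsilon,C^*]$. Uniform continuity gives $\Psi(C,F')<\xi$ on $[\underline C,C^*-\epsilon]$ when the cut is small. Thus the smallest root strictly rises.

In both cases the change in ridership follows from (4). ∎

In Corollary 1, the sets in use are $\{1\}$ and $\{1,2\}$, where platform 1 is the cheaper by (5). The set $\{2\}$ is not tight, because tight sets are nested. By (7) and $W'(V)=-W(V)/(2V)$, the condition $r_2<r^*$ is equivalent to $1+q_{S_2}W'(V_2)>0$. This holds because $q_{S_2}\le Q$. Apply Theorem 2(b). ∎

## Appendix C. Proofs of Lemma 1 and Corollary 2

**Lemma 1(a).** We have $W(V_1)=C-T-f_1<W(V_*)$, so $M_1>V_1>V_*$. Taking $u_i=V_*N_i/M_1$ on $S_1$ and zero elsewhere in (10) gives $f_1\ge F_*$. The expected fare of $S_k$ is $C-T-W(V_k)\ge f_1$. If $F_i<F_*+\delta$, then

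$$C-T-F_i=W(V_1)+f_1-F_i>W(V_1)-\delta\ge G'(V_1),$$

so $i\in S_1$ by (5).

**Lemma 1(b).** By (a), only the full set can be in use, and all platforms have the same idle fraction. The total idle fleet and total flow therefore solve (2)–(3) for the single platform. That solution is unique by Theorem 1. Also $d_i=Qv_i/\sum_jv_j=\omega_iQ$. ∎

**Corollary 2.** Let platform $i$ raise its fare by $\epsilon/\omega_i$, with $\epsilon>0$ small. Lemma 1(b) applies at every $C\le\bar C$, so its expected demand becomes $\omega_i\mathcal D(p+\epsilon)$. The equilibrium condition is

$$(p+\epsilon/\omega_i)\,\mathcal D(p+\epsilon)\le p\,\mathcal D(p).$$

Since $\omega_i<1$ and $p\mathcal D(p)>0$, we get $(p+\epsilon)\mathcal D(p+\epsilon)<p\mathcal D(p)$. ∎

## Appendix D. Proof of Lemma 2

**Step 1: changes of chain.** Let $(C(t),F(t))$ move along a segment, and let $t_n\to t$ with $t_n\ne t$. There are finitely many chains, so one chain occurs along a subsequence. By continuity, the numbers $V_k=v(S_k)$ for this chain satisfy (6), (13) and $0<V_1<\dots<V_m$ at $t$ as well. For the empty chain, $\mathcal Q=R=0$.

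System (6) has a triangular Jacobian in $(V_1,\dots,V_m)$ with nonzero diagonal. By the implicit function theorem, the difference quotients of $\mathcal Q$ and $R$ along the subsequence converge to the derivatives computed from (6) and (13).

A bound on these derivatives for every chain that occurs therefore bounds all Dini derivatives. Since $\mathcal Q$ and $R$ are continuous, such a bound can be integrated along the segment.

**Step 2: a uniform Lipschitz bound.** Let $F'$ be the fares after the increase. We claim that for all $C,C'\le\bar C$,

$$|\mathcal Q(C',F')-\mathcal Q(C,F)|+|R(C',F')-R(C,F)|\le K\big(|C'-C|+N_i\Delta\big).\tag{16}$$

Parametrize the segment from $(C,F)$ to $(C',F')$ by $t\in[0,1]$. The function $F_*$ is nondecreasing in the fares. By Lemma 1, every nonempty chain on the segment has $i\in S_1$, $M_1\ge V_*$ and $V_k\in[V_*,N]$.

For the first tier, $W'(V_1)\dot V_1=\dot C-N_i\Delta/M_1$. Thus $|\dot V_1|\le K(|\dot C|+N_i\Delta)$.

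For $k\ge2$, write $u=V_{k-1}$ and $w=V_k$. Differentiating (6) gives $\mu_k\dot V_{k-1}+\nu_k\dot V_k=\dot C$, where

$$\mu_k=\int_0^1(1-z)\,G''(u+z(w-u))\,dz,\qquad\nu_k=\int_0^1z\,G''(u+z(w-u))\,dz.$$

On $[V_*,N]$, the function $G''$ is Lipschitz and bounded away from zero. Hence $|\nu_k|\ge1/K$, and each of

$$|\mu_k-\nu_k|,\qquad|\mu_k-G''(u)/2|,\qquad|\nu_k-G''(w)/2|$$

is at most $K(w-u)$.

Set $\eta_k=\dot V_k-\dot C/G''(V_k)$. Then

$$\mu_k\eta_{k-1}+\nu_k\eta_k=\dot C\Big(1-\frac{\mu_k}{G''(u)}-\frac{\nu_k}{G''(w)}\Big).$$

The bracket is at most $K(w-u)$ in absolute value. Therefore

$$|\eta_k|+|\dot C|\le\big(1+K(V_k-V_{k-1})\big)\big(|\eta_{k-1}|+|\dot C|\big).$$

The product of these factors is at most $e^{KN}$, however many tiers there are. Thus $\max_k|\dot V_k|\le K(|\dot C|+N_i\Delta)$.

In (13), the divided differences with $k\ge2$ have bounded partial derivatives, because $h''$ and $\ell''$ are bounded on $[V_*,N]$. For $k=1$ they equal $h(V_1)/V_1$ and $\ell(V_1)/V_1$, whose derivatives are also bounded. Since $\sum_kM_k\le N$ and $M_1\ge V_*$, we get $|\dot{\mathcal Q}|+|\dot R|\le K\max_k|\dot V_k|$. Step 1 now gives (16).

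**Step 3: response of the equilibrium cost.** For any two fare vectors, let $\epsilon$ be the maximum of $|\Psi(C,F')-\Psi(C,F)|$ over $[\underline C,\bar C]$. We claim that

$$\mathbb E_\xi\big|C^*(F',\xi)-C^*(F,\xi)\big|\le K\epsilon.\tag{17}$$

Under Assumption 3(a), fix $z\in[\underline C,\bar C]$. We have $C^*(F,\xi)\le z$ exactly when $\xi\le\max_{\underline C\le C\le z}\Psi(C,F)$. These maxima for $F$ and $F'$ differ by at most $\epsilon$. So the probability that exactly one of the two costs is at most $z$ is at most $K\epsilon$. Integrating over $z$ gives (17).

Under Assumption 3(b), fix the fares and a chain, and let $\sigma_k=-\partial s_k/\partial C$, with $\sigma_0=0$. Eq (9) gives $A(\sigma_{k-1}+\sigma_k)=(s_{k-1}+s_k)^2$. The numbers $e_k=2s_k^2-A\sigma_k$ then satisfy $e_0=0$ and $e_{k-1}+e_k=(s_k-s_{k-1})^2$. Hence

$$|e_k|\le\sum_{l\le k}(s_l-s_{l-1})^2\le s_k^2,$$

so $\sigma_k>0$ for $k\ge1$.

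In (14), $a/(s_{k-1}+s_k)=(C-T-f_k)/T$. As $C$ rises, each product $\tau_{k-1}\tau_k$ rises and $J(s_m)$ falls. Therefore $\partial\mathcal Q/\partial C\ge-N/T^2$.

By Step 1, $\Psi(\cdot,F)$ increases with slope at least $1-N\max|B'|/T^2>0$. This proves (17), and also that the passenger equilibrium is unique.

**Step 4: conclusion.** If $F'\to F$, then $\epsilon\to0$ by uniform continuity. Since $d_i$ is bounded and continuous in $(C,F)$, Eq (17) shows that $D_i$ is continuous.

For the fare increase in the lemma, (16) with $C'=C$ gives $\epsilon\le KN_i\Delta$. By (17) and then (16), the expected absolute changes in the equilibrium values of $C$, $Q$ and $R$ are at most $KN_i\Delta$. Finally, $d_i=N_iR$ both before and after the increase. ∎

## Appendix E. Proof of Theorem 3

A game with finitely many players, compact metric strategy sets and continuous payoffs has a mixed Nash equilibrium (Glicksberg, 1952). By Lemma 2 this applies to the fare game.

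Put $\theta=\min\{1,\delta/(2\hat F)\}$ and $\Delta_i=\theta(\hat F-F_i)\le\delta/2$. Let $F^{(i)}$ be $F$ with $F_i$ raised by $\Delta_i$. For a constant $\lambda>0$ to be chosen, define

$$\Gamma(F)=\sum_ie^{-\lambda F_i}\big[\Pi_i(F^{(i)})-\Pi_i(F)\big].$$

The deviation and the weight of platform $i$ depend only on $F_i$. Hence $\mathbb E\,\Gamma\le0$ in every correlated equilibrium.

We now bound $\Gamma$ from below at each $F$. Write

$$D=\sum_iD_i(F),\qquad\varepsilon=e^{-\lambda\delta/2},\qquad\psi(z)=\theta(\hat F-z)e^{-\lambda z}.$$

The function $\psi$ is nonnegative and convex on $[0,\hat F]$. Call platform $i$ *cheap* if $F_i<F_*+\delta/2$.

**Cheap platforms.** Lemma 2 applies to these, and gives

$$\Pi_i(F^{(i)})-\Pi_i(F)\ge\Delta_iD_i-KN_i^2.$$

By Lemma 1, $d_i=N_iR$. When $m\ge1$ we have $R\ge(V_1/M_1)(Q/V_m)\ge V_*Q/N^2$. Thus $D_i\ge N_iV_*D/N^2$.

Let $u$ attain the minimum in (10). Jensen's inequality gives $\sum_iu_i\psi(F_i)\ge V_*\psi(F_*)$. A platform that is not cheap has $\psi(F_i)\le\varepsilon\psi(F_*)$. Since $u_i\le N_i$,

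$$\sum_{i\text{ cheap}}N_i\psi(F_i)\ge(1-\varepsilon)V_*\psi(F_*).$$

The cheap platforms therefore contribute at least $(1-\varepsilon)(V_*/N)^2\psi(F_*)D-K\mathcal H$ to $\Gamma$.

**Other platforms.** Each loses at most its revenue, which is at most $\hat FD_i$. Its weight is at most $\varepsilon e^{-\lambda F_*}$. If such a platform exists, then $\hat F-F_*\ge\delta/2$, so $e^{-\lambda F_*}\le2\psi(F_*)/(\theta\delta)$.

**Total.** Adding the two groups gives

$$\Gamma(F)\ge\Big[(1-\varepsilon)\frac{V_*^2}{N^2}-\frac{2\varepsilon\hat F}{\theta\delta}\Big]\psi(F_*)D-K\mathcal H.$$

Choose $\lambda$ so that the bracket is positive. This choice does not depend on $I$ or on the division of the fleet. Since $\psi(F_*)\ge\theta e^{-\lambda\hat F}(\hat F-F_*)$ and $\mathbb E\,\Gamma\le0$,

$$\mathbb E\big[(\hat F-F_*)\,Q\big]\le K\mathcal H.\tag{18}$$

By Lemma 1(a), $\sum_iF_id_i\ge F_*Q$, and (11) follows.

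Every set in use has expected fare at most $\bar C-T$. If $\hat F=\bar C$, then $\sum_i(\hat F-F_i)d_i\ge TQ$, which gives (12). ∎

**Restricted choices.** Suppose passengers must tick everything. Then $D_i=\omega_i\mathcal D(\sum_j\omega_jF_j)$, and $\mathcal D$ is Lipschitz by Lemma 2 with $I=1$. Moving to the cap gains platform $i$ at least $(\hat F-F_i)D_i-K\omega_i^2$. Summing over $i$ gives (11), and hence (12).

Now also allow direct booking. If every $N_i\le V_*$, direct booking costs more than $\bar C$, so the market is the one just treated. Otherwise $\mathcal H>(V_*/N)^2$, and both bounds follow from $Q\le N/T$ after enlarging $K$.

## Appendix F. Proof of Theorem 4

**The candidate.** For small $Q\ge0$, let $V(Q)$ be the solution near $N$ of $V+Q(T+W(V))=N$. Put $p(Q)=B(Q)-T-W(V(Q))$. Then $p(0)=p_0$ and $p'(0)=-1/\gamma$.

The inverse $D_0$ of this function is twice continuously differentiable on some interval $[p_0-\epsilon,p_0]$, with $D_0(p_0)=0$ and $D_0'(p_0)=-\gamma$. For small $\epsilon$ we have $D_0D_0''<(D_0')^2$, so $D_0$ is log-concave.

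For large $I$, the intermediate value theorem gives $p_I\in(p_0-\epsilon,p_0)$ with

$$I\,D_0(p_I)+p_ID_0'(p_I)=0.\tag{19}$$

Thus $D_0(p_I)=O(1/I)$ and $p_I\to p_0$. It follows that $D_0(p_I)\sim\gamma p_0/I$ and $p_0-p_I\sim p_0/I$.

Let platforms $2,\dots,I$ charge $p_I$, and let platform 1 charge any $z\in[0,\bar C]$. All estimates below are uniform in $z$. We may assume that platform 1 gets rides, since otherwise it earns nothing.

For large $I$ we have $N/I<V_*$, so platform 1 cannot form tier 1 alone. By (5), tier 1 contains all the other platforms. Hence $f_1\ge p_I(1-1/I)$, and

$$B(Q)=C\ge f_1+T+W(N)\ge B(0)-O(1/I).$$

So $Q=O(1/I)$. By (7), $r_1-1\le Q/h(V_*)$, so $v_i=(N/I)(1+O(1/I))$ for all $i$.

**Case 1: platform 1 is in tier 1.** Its revenue is

$$\frac zI\,D_0\Big(p_I+\frac{z-p_I}I\Big).$$

This is log-concave in $z$, and by (19) it is maximal at $z=p_I$. The fare $z=p_I$ does belong to this case, because $p_I<p_0$ rules out $Q=0$ by (3). The candidate therefore has ridership $D_0(p_I)$, and each platform earns $\gamma p_0^2/I^2+o(I^{-2})$.

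**Case 2: platform 1 forms tier 2.** Put $\delta_0=-NW'(N)>0$. By (6),

$$z-p_I=W(V_1)-G[V_1,V_2]=\delta_0+o(1).$$

Summing (2) gives $V_2=V(Q)+o(1/I)$, so $V_1=V(Q)-N/I+o(1/I)$. From $B(Q)=p_I+T+W(V_1)$ we obtain $p(Q)=p_I+\delta_0/I+o(1/I)$. Hence

$$Q=\gamma(p_0-\delta_0)/I+o(1/I).$$

The revenue of platform 1 is at most

$$\frac{zQv_1}{V_2}=\frac{\gamma(p_0^2-\delta_0^2)}{I^2}+o(I^{-2}).$$

For large $I$ this is below its revenue at the candidate, so no deviation is profitable. ∎

## Appendix G. Proof of Corollary 3

Fares are nonnegative, so each ride occupies a vehicle for at most $\bar C$. The total idle fleet is therefore at least $N-Q\bar C$. When $Q\bar C<N$, Eq (3) for the full set gives

$$B(Q)+\xi\le\hat F+T+W(N-Q\bar C).$$

By hypothesis, there are $Q_0>0$ and a set of shocks of positive probability on which this fails for all $Q\le Q_0$. Thus $\mathbb E_\xi Q\ge1/K$ for every $F$, and (18) gives $\mathbb E(\hat F-F_*)\le K\mathcal H$.

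It remains to show that

$$|SW(F)-SW(\hat F,\dots,\hat F)|\le K(\hat F-F_*).$$

If $\hat F-F_*\ge\delta$, this holds because welfare is bounded.

Otherwise, by Lemma 1(b), the market behaves as a single platform charging $p=\sum_i\omega_iF_i\in[F_*,\hat F]$. Its welfare is

$$\int_0^Q(B(x)+\xi)\,dx-Q(C-p),$$

which is Lipschitz in $(Q,C,p)$. By Lemma 2 with $I=1$, raising $p$ to $\hat F$ changes $Q$ and $C$ by at most $K(\hat F-p)$ in expected absolute value. This proves the bound, and taking expectations over $F$ completes the proof. ∎
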